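# Sharp Convexity Thresholds for Unique CBF-QP Trajectories of a Velocity-Controlled Rigid Body Avoiding One Obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strict convexity already makes the distance between rigid bodies continuously differentiable, so strong convexity may seem unnecessary for distance-based control barrier functions (CBFs). We determine how far it can be relaxed if the closed loop is to remain well posed. The setting is a rigid robot with free linear and angular velocity inputs, one convex obstacle, a Lipschitz nominal controller, and the minimum-norm CBF-QP without active input bounds. Let $\omega$ be a modulus of continuity for the robot's support point as a function of direction. In three dimensions, trajectories are unique for all robots with modulus $\omega$ if and only if $\int_0^1 d\delta/\sqrt{\delta\,\omega(\delta)}=\infty$. In the plane, against a straight wall, the threshold is instead Hölder exponent $1/2$. In particular, a superellipse has unique trajectories under all Lipschitz nominal controllers exactly when its exponent is at most $3$. For strongly convex robots with curvature radius at most $R$, the worst-case sensitivity to the initial state over a fixed horizon is $\exp(\Theta(\sqrt R))$. All trajectories in our examples remain safe.

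## 1. Introduction

A CBF filter changes a nominal input as little as possible while limiting how fast the robot may approach an obstacle. Thirugnanam, Zeng and Sreenath [1] showed that the exact minimum distance can be used in this quadratic program (QP) when one of the two regions is strongly convex. They prove that every closed-loop trajectory is safe, and they deliberately set aside the question of whether there is only one.

We study that question for a velocity-controlled rigid robot and one obstacle. Here strong convexity does give uniqueness and Lipschitz dependence on the initial state. We construct examples that show how far the hypothesis can be weakened, and we prove matching positive results.

### 1.1. Related work and contributions

#### 1.1.1. Uniqueness under optimization-based feedback

A CBF-QP with one nondegenerate constraint gives a locally Lipschitz feedback if the barrier gradient is locally Lipschitz [2]. Mestres, Allibhoy and Cortés [3] show that uniqueness can fail with smooth data when the active constraints are linearly dependent. Our examples have a single constraint with nonzero gradient, so that mechanism is absent. Projected dynamical systems have unique solutions on prox-regular sets, even with corners [4]. They act on one fixed boundary, whereas a CBF acts on every level set.

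If the barrier gradient has modulus $\omega$, Osgood's classical criterion gives uniqueness when $\int_0^1d\delta/\omega(\delta)=\infty$. Our *first contribution* is the exact criterion for robots in three dimensions, in which $\sqrt{\delta\omega(\delta)}$ replaces $\omega(\delta)$. A similar gain is known for Newton's equations [5], where it comes from the second-order structure. Here it comes from a monotonicity property of the filter. Our counterexamples use infinitely many interventions accumulating at the initial time, an idea familiar from contact mechanics [6].

#### 1.1.2. Strictly convex shapes

Escande et al. [7] proved that strict convexity of one body makes the distance $C^1$. The recent filters GJK-CBF [8] and SQ-CBF [9] build on this fact and use superellipsoids. Our kinematic model is that of [8].

Our *second contribution* is the exact threshold for a planar robot and a straight wall. It shows that uniqueness can fail even for the shape $z_1^4+z_2^4\le1$. The counterexample extends to three-dimensional superellipsoids with any exponent above $3$.

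#### 1.1.3. Smoothing of polytopes

Polytopic robots are commonly replaced by strictly convex hulls [7], and [1] suggests softmax approximations for sets with several constraints. For curvature radius $R$, Gronwall's inequality bounds the sensitivity to the initial state by $e^{CR}$.

Our *third contribution* is that the true worst case is $e^{\Theta(\sqrt R)}$. Moreover, every strictly convex $\varepsilon$-approximation of a polygon has sensitivity at least $e^{c/\sqrt\varepsilon}$ against a wall. The nominal controller achieving this depends on the approximation, but its Lipschitz constant is bounded independently of $\varepsilon$.

### 1.2. Notation

We write $r_\pm=\max(\pm r,0)$, and $\sigma_K(n)=\max_{z\in K}n\cdot z$ for the support function. The positive constants $c$ and $C$ may change from line to line.

### 1.3. Paper structure

Section 2 states the problem and the results, and Section 3 records the closed-loop equations. Section 4 gives two regularity lemmas. Section 5 contains the main theorems, and Section 6 treats superellipses and polygons. The longer proofs are in the appendices.

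## 2. Problem description and outline of main results

### 2.1. Problem description

Let $l\in\{2,3\}$. The robot's shape is a compact convex set $K\subset\mathbb R^l$ with nonempty interior, contained in the ball of radius $D$ about the body origin. At pose $(p,Q)\in SE(l)$ the robot occupies $p+QK$. Its input is $u=(v,\Omega)$, with
$$\dot p=v,\qquad \dot Q=Q\hat\Omega .$$
The obstacle is a closed convex set $O$, and $d=\operatorname{dist}(p+QK,O)$. With $h=d^2$ and $\alpha>0$, the CBF-QP of [1] with identity weight is
$$u^*=\operatorname*{argmin}_u\{|u-u^{\rm nom}|^2:\ \dot h\ge-\alpha h\}.\tag{2.1}$$
For $d>0$ its constraint reads $\dot d\ge-\beta d$, where $\beta=\alpha/2$. Since $u=0$ is feasible, $|u^*|\le|u^{\rm nom}|$. Any input set containing a sufficiently large ball therefore gives the same feedback.

We identify a pose with the Euclidean vector $x=(p,Q/\sqrt2)$, so that $|\dot x|=|u|$. The nominal controller becomes a vector field $f$ on $SE(l)$. It is *$L$-admissible* if its norm and Lipschitz constant are at most $L$, and *admissible* if this holds for some $L$. In examples we specify $f$ on a bounded region containing the trajectories and cut it off outside. Trajectories always start with $d>0$, and uniqueness means uniqueness forward in time.

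**Definition 2.1 (Modulus).** A modulus is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(\delta)\ge\delta$. We put
$$\psi(\delta)=\sqrt{\delta\,\omega(\delta)}.$$

The function $\psi$ is nondecreasing, $\psi(\delta)\ge\delta$, and $\psi(\delta)/\delta$ is nonincreasing.

**Definition 2.2 ($\omega$-convex body).** For strictly convex $K$, the *witness map* $z_K(n)$ is the maximizer of $n\cdot z$ over $K$. The body is $\omega$-convex if $|z_K(n)-z_K(n')|\le\omega(|n-n'|)$ for all unit vectors $n,n'$.

The strongly convex shapes of [1] have a linear modulus. Indeed, let $K=\{z:A_k(z)\le0\ \forall k\}$, with $\nabla^2A_k\succeq\mu I$ and $|\nabla A_k|\le G$ on $K$. The KKT conditions give
$$n\cdot(z_K(n)-z)\ge\frac{\mu}{2G}|z_K(n)-z|^2\qquad(z\in K,\ |n|=1).$$
Adding two such inequalities shows that $z_K$ is $(G/\mu)$-Lipschitz. For an intersection of balls of radius $R$, this constant is $R$. We accordingly say that $K$ has *curvature radius at most $R$* when $z_K$ is $R$-Lipschitz.

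### 2.2. Outline of the main results

1. *(Threshold in space, Theorems 5.1 and 5.2.) Trajectories are unique for every $\omega$-convex $K\subset\mathbb R^3$, every convex obstacle and every admissible nominal controller if and only if $\int_0^1d\delta/\psi(\delta)=\infty$.*

2. *(Threshold in the plane, Theorems 5.3 and 6.1.) Against a straight wall, a $\frac12$-Hölder witness map guarantees uniqueness, and no smaller exponent does.*

3. *(Sensitivity, Theorem 6.2 and Corollary 6.3.) For curvature radius at most $R$, the worst-case Lipschitz constant of the time-one flow is $\exp(\Theta(\sqrt R))$.*

## 3. Background

### 3.1. The closed loop

Let $g$ be the gradient of $d$ on $SE(l)$, and put $a=g\cdot f+\beta d$. Solving (2.1) gives
$$\dot x=f+\frac{a_-}{|g|^2}\,g,\qquad \dot d=-\beta d+a_+.\tag{3.1}$$
For strictly convex $K$ this vector field is continuous, so its Filippov solutions are its classical solutions. They exist for all $t\ge0$ and satisfy $d(x(t))\ge e^{-\beta t}d(x(0))$.

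If initial states converge to a state with $d>0$, the Arzelà–Ascoli theorem gives a subsequence of the trajectories that converges to a trajectory from that state. Both non-uniqueness proofs use this fact.

### 3.2. Flat obstacles

Let $O=\{z_l\le0\}$ and write $y=p_l$. In our examples $O$ can be replaced by a large box, to meet the compactness requirement of [1].

**In space.** The downward direction in the body frame is $n=-Q^\top e_3$. We have $\dot n=n\times\Omega$ and $d=y-\sigma(n)$, where $\sigma=\sigma_K$. Writing $\nabla$ for the spherical gradient, (3.1) gives
$$\dot n=n\times\Omega^{\rm nom}-\lambda\nabla\sigma,\qquad\lambda=\frac{a_-}{1+|\nabla\sigma|^2}.\tag{3.2}$$

**In the plane.** Let $\theta$ be the rotation angle, $\sigma(\theta)=\sigma_K(-\sin\theta,-\cos\theta)$ and $s=\sigma'$. Then $d=y-\sigma(\theta)$ and $|s|\le D$. Convexity of $K$ implies that $s(\theta)+D\theta$ is nondecreasing. For a nominal input $(v_1,v_2,w)$, put $b=v_2+\beta d$ and
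$$\Lambda(r)=\frac{(rw-b)_+}{1+r^2},\qquad F(r)=w-r\Lambda(r).$$
Then $a=b-sw$, and
$$\dot p_1=v_1,\qquad\dot y=v_2+\Lambda(s(\theta)),\qquad\dot\theta=F(s(\theta)).\tag{3.3}$$
Since $d$ is Lipschitz, we may specify a nominal controller by $(v_1,b,w)$.

**Remark 3.1 (Planar motions in space).** Suppose a strictly convex $K\subset\mathbb R^3$ is symmetric about a plane through the body origin. When this plane is vertical, it contains the witness point. If the nominal input preserves the plane, so does the filter. Trajectories of the planar section are therefore trajectories of $K$. The controllers in Section 6 depend only on $p_1$ and $d$, so they extend admissibly to $SE(3)$.

## 4. Minimum distance, filter pressure and smoothness properties

The distance satisfies a quadratic upper bound whatever the shape. The modulus affects only the lower bound and the continuity of the gradient.

**Lemma 4.1 (Regularity of the distance).** *Let $K$ be $\omega$-convex and $d_0>0$. There is $C=C(D,d_0)$ such that any poses $x,x'$ with clearance at least $d_0$ satisfy, with $\delta=|x-x'|$,*
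$$-C\delta\,\omega(\delta)\le d(x')-d(x)-g(x)\cdot(x'-x)\le C\delta^2,\tag{4.1}$$
$$|g(x)-g(x')|\le C\omega(\delta),\qquad 1\le|g(x)|\le C,\qquad|d(x)-d(x')|\le C\delta.\tag{4.2}$$

*Proof.* See Appendix A. ∎

Define the *pressure*
$$q=\frac{a_-}{|g|}-a_+ .$$
A positive pressure is the size of the filter's correction, and a negative pressure is minus the slack in its constraint. With $\nu=g/|g|$, equation (3.1) becomes
$$\dot x=f+q_+\nu,\qquad\dot d=-\beta d+q_-.\tag{4.3}$$

The next lemma says that pressure can fall only at a bounded rate. It also says that the pressure on a trajectory nearly catches up with that on a neighbor at distance $\delta$ within time $\psi(\delta)$.

**Lemma 4.2 (Monotonicity and comparison of pressure).** *Let $K$ be $\omega$-convex and $f$ be $L$-admissible. Let $x,\tilde x$ be trajectories with clearance at least $d_0$ on $[0,T]$. There are constants $C_0,C$, depending only on $D,L,\beta,d_0$, such that:*

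1. *$q(x(t))+C_0t$ is nondecreasing on $[0,T]$.*
2. *If $0\le r<t\le T$ and $t-r\ge\psi(|x(r)-\tilde x(r)|)$, then $q(\tilde x(r))\le q(x(t))+C(t-r)$.*

*Proof.* Take $r,t$ as in part 2. Put $\bar x=\tilde x(r)$, $\delta=|x(r)-\bar x|$ and $\ell=t-r$. Then $\delta\le\ell$ and $\delta\omega(\delta)\le\ell^2$, and $|x-\bar x|\le C\ell$ on $[r,t]$. Apply the upper bound in (4.1) to $(\bar x,x(t))$ and the lower bound to $(\bar x,x(r))$. Subtraction gives
$$\int_r^t\bigl(g(\bar x)\cdot\dot x-\dot d\bigr)\ge-C\ell^2,$$
where $\dot d$ is taken along $x$.

Let $\Gamma(z)=|g(\bar x)|z_+-z_-$. This function has slope at least $1$, and $a(\bar x)=-\Gamma(q(\bar x))$. By (4.3) and the Cauchy–Schwarz inequality, the integrand is at most $a(\bar x)+\Gamma(q(x))+C\ell$. Hence
$$\frac1\ell\int_r^t\Gamma(q(x))\ge\Gamma(q(\bar x))-C_1\ell\tag{4.4}$$
for a constant $C_1$.

Choose $C_0>2C_1$, and suppose that $q(x(t))+C_0t$ is smaller at the end of some interval than at its start. A maximum point $r$ on that interval gives $t>r$ with
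$$q(x(r'))\le q(x(r))-C_0(r'-r)\qquad(r\le r'\le t).$$
This contradicts (4.4) with $\tilde x=x$, and proves part 1.

By part 1, $q(x)\le q(x(t))+C_0\ell$ on $[r,t]$. Substituting this in (4.4) proves part 2. ∎

## 5. Main result: Convexity thresholds for uniqueness

The first theorem bounds how far two trajectories can separate. Its constant does not depend on the modulus.

**Theorem 5.1 (Separation of trajectories).** *Let $K\subset\mathbb R^l$ be $\omega$-convex, $O$ be closed and convex, and $f$ be $L$-admissible. Fix $T>0$ and $0<d_0\le d_1$. There is $C=C(D,L,\beta,T,d_0,d_1)$ with the following property. If two trajectories start with clearances in $[d_0,d_1]$, then $E=|x-\tilde x|$ satisfies*
$$\int_{C\omega(E(0))}^{E(t)}\frac{d\delta}{\psi(\delta)}\le C\tag{5.1}$$
*at every $t\le T$ for which $E(t)>C\omega(E(0))$. In particular:*

1. *If $\int_0^1d\delta/\psi(\delta)=\infty$, trajectories are unique.*
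2. *If $\omega(\delta)=R\delta$ with $R\ge1$, then $E(t)\le e^{C\sqrt R}E(0)$ on $[0,T]$.*

*Proof.* See Appendix B. ∎

In space, the integral condition cannot be weakened. One smooth nominal controller, which descends and spins, serves for all the counterexamples.

**Theorem 5.2 (Non-uniqueness in space).** *Suppose $\int_0^1d\delta/\psi(\delta)<\infty$. Let $O=\{z_3\le0\}$, and take*
$$v^{\rm nom}=-\beta\bigl(y-\tfrac12\bigr)e_3,\qquad\Omega^{\rm nom}=-e_3.\tag{5.2}$$
*Then some $\omega$-convex $K\subset\mathbb R^3$ has two distinct trajectories with the same initial state.*

*Proof.* See Appendix C. ∎

The body is a slightly perturbed ball on a horizontal axle. Along one trajectory the filter never acts. Beside the track of that trajectory's witness point we place a row of small bumps. The filter tilts the axle on the rising side of each bump and does nothing on the falling side, so the tilts accumulate.

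**Remark 5.3 (Room for improvement).** If $\omega(\delta)$ is comparable to $\delta\log^r(1/\delta)$ near zero, with $r\ge0$, uniqueness holds throughout the class exactly when $r\le2$. Osgood's criterion covers only $r\le1$. No Hölder exponent below $1$ suffices in space.

In the plane, a convex shape has no room for such a row of bumps. The witness point can oscillate substantially only if the robot rocks back and forth. This takes time, so the threshold is lower.

**Theorem 5.4 (Uniqueness in the plane).** *Let $K\subset\mathbb R^2$ be strictly convex with a $\frac12$-Hölder witness map, and let $O$ be a half-plane. Then trajectories are unique for every admissible nominal controller.*

*Proof.* See Appendix D. ∎

## 6. Examples

### 6.1. Example 1: Superellipses

For $\rho>1$, semi-axes $a_1,a_2>0$ and any center $(c_1,c_2)$, let
$$K_\rho=\Bigl\{z:\ \Bigl|\frac{z_1-c_1}{a_1}\Bigr|^\rho+\Bigl|\frac{z_2-c_2}{a_2}\Bigr|^\rho\le1\Bigr\}.$$
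For $\rho=4$ this shape defines a smooth convex map in the sense of [1]. Of the requirements for a strongly convex map, only positive definiteness of the Hessian fails.

**Theorem 6.1 (The critical exponent is three).** *Against a half-plane, $K_\rho$ has unique trajectories for every admissible nominal controller if and only if $\rho\le3$. For $\rho>3$, uniqueness also fails for some admissible nominal controller when the robot is a centered three-dimensional superellipsoid and the obstacle is a half-space.*

*Proof.* Put $\gamma=1/(\rho-1)$. The support function is
$$\sigma_{K_\rho}(n)=c_1n_1+c_2n_2+\bigl(|a_1n_1|^{1+\gamma}+|a_2n_2|^{1+\gamma}\bigr)^{1/(1+\gamma)}.$$
The witness map is therefore Hölder with exponent $\min(\gamma,1)$. For $\rho\le3$, Theorem 5.4 applies.

Now let $\rho>3$, so that $\gamma<1/2$. After a reflection we may assume $s(0)=-c_1\le0$. On a punctured neighborhood of $0$,
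$$c|\theta|^{\gamma-1}\le s'(\theta)\le C|\theta|^{\gamma-1}.\tag{6.1}$$

*The controller.* Choose an integer $k$ so large that $m=2k+2$ satisfies $m\gamma<k-1$. For small $t>0$, define
$$\bar\theta(t)=-t^m(2+\sin t^{-k}),\qquad\bar w=\bar\theta',\qquad\bar b=s(\bar\theta)\bar w,$$
and extend these functions by zero to $t\le0$. The derivative $\bar w'$ is bounded, and $\bar w^2\le C|\bar\theta|$. By (6.1), both $\bar w$ and $\bar b$ are Lipschitz. Put $\zeta=e^{\beta p_1}d-1$, and take
$$v_1=1,\qquad w=\bar w(p_1)+\zeta,\qquad b=\bar b(p_1)+D\zeta .$$

Start with $p_1=0$ and $d=1$, and write $e=\theta-\bar\theta$. Then $p_1=t$, $\zeta(0)=0$, and
$$\dot\zeta=e^{\beta t}\bigl[(s(\bar\theta)-s(\theta))\bar w+(D-s(\theta))\zeta\bigr]_+,\qquad\dot e=\zeta-s(\theta)\Lambda(s(\theta)).\tag{6.2}$$
In particular $\zeta\ge0$. One trajectory is $e=\zeta=0$.

*A second trajectory.* We claim that, for some $T>0$, every trajectory with sufficiently small $e(0)>0$ satisfies $e(t)>t^m$ on $[0,T]$. Take $T$ and $e(0)$ small enough that $\theta$ and $\bar\theta$ stay in the neighborhood from (6.1). Suppose $t_1\le T$ is the first time at which $e(t_1)=t_1^m$.

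For $t\le t_1$, (6.1) gives $s(\theta)-s(\bar\theta)\ge ct^{m\gamma}$. Also $\bar w_-\ge kt^{m-k-1}(\cos t^{-k})_-$. For small $T$, (6.2) therefore yields
$$\zeta(t_1)\ge c\int_{t_1/2}^{t_1}t^{m\gamma+m-k-1}(\cos t^{-k})_-\,dt\ge c\,t_1^{m\gamma+m-k}>m\,t_1^{m-1}.$$
At time $t_1$ we have $\theta=\bar\theta+t_1^m\le0$, so $s(\theta)\le0$. Hence $\dot e(t_1)\ge\zeta(t_1)>mt_1^{m-1}$, which contradicts the choice of $t_1$.

Letting $e(0)\downarrow0$ gives a trajectory with $e(0)=0$ and $e(t)\ge t^m$. The three-dimensional statement follows from Remark 3.1. ∎

### 6.2. Example 2: Smoothed polygons

Let $P$ be a convex polygon, and write $\sigma_P(\theta)$ for its support function in the notation of Section 3.2. Consider any barrier $d=y-\sigma(\theta)$, where $\sigma$ is $2\pi$-periodic and
$$\sigma\in C^1,\qquad|\sigma-\sigma_P|\le\varepsilon,\qquad|\sigma'|\le D.\tag{6.3}$$
For suitable $D$, this includes every strictly convex body within Hausdorff distance $\varepsilon$ of $P$. It also includes the soft minimum of the vertex heights. The closed loop is again (3.3).

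**Theorem 6.2 (Every smoothing is exponentially sensitive).** *There are $c,L,\varepsilon_0>0$, depending only on $P,D,\beta$, with the following property. For every $\varepsilon\le\varepsilon_0$ and every $\sigma$ satisfying (6.3), some $L$-admissible nominal controller has pairs of trajectories with arbitrarily small $E(0)>0$, initial values of $d$ in $[1,2]$, and*
$$E(1)\ge e^{c/\sqrt\varepsilon}E(0).$$

*Proof.* An edge of $P$ gives a kink of $\sigma_P$, say at $\theta=0$, with one-sided derivatives $s_{\rm L}<s_{\rm R}$. After a reflection, $s_{\rm L}<0$. Fix
$$s_{\rm L}<s_1<s_2<\min(0,s_{\rm R}).$$
Choose $M=M(P)$ large and then $\varepsilon_0$ small. The mean value theorem gives $\theta_1\in(-M\varepsilon,0)$ with $s(\theta_1)<s_1$, and a point of $(0,M\varepsilon)$ with $s>s_2$. Let $\theta_2$ be the first point after $\theta_1$ at which $s=s_2$. Then $\ell=\theta_2-\theta_1\le2M\varepsilon$.

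Take $v_1=1$, $w=w(p_1)$ and $b=s_1w_++Dw_-$, and start at $p_1=0$. By (3.3), $\dot\theta=w$ when $w\le0$. When $w\ge0$,
$$\dot\theta=wV(\theta),\qquad V=1-\frac{s\,(s-s_1)_+}{1+s^2}.$$
We have $V\ge1$ on $[\theta_1,\theta_2]$ and $V(\theta_1)=1$. The number $\mu=V(\theta_2)>1$ depends only on $P$.

Let one cycle of $w$ consist of two triangular pulses, each lasting $\sqrt\varepsilon$. The first is positive, with area $\int_{\theta_1}^{\theta_2}d\theta/V\le\ell$. The second is negative, with area $\ell$. The slopes of $w$ are at most $8M$ in absolute value.

By separation of variables, the first pulse maps $\theta_1$ to $\theta_2$ with derivative $V(\theta_2)/V(\theta_1)=\mu$. The second translates back by $\ell$. The cycle thus fixes $\theta_1$ and has derivative $\mu$ there. Repeat it $N=\lfloor1/(2\sqrt\varepsilon)\rfloor$ times and then set $w=0$. The derivative of $\theta(1)$ with respect to $\theta(0)$, at $\theta_1$, is $\mu^N$. ∎

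**Corollary 6.3 (Sharp dependence on curvature).** *Let $l\in\{2,3\}$, let the obstacle be flat, and fix a sufficiently large $L$. Take the supremum of $E(1)/E(0)$ over shapes in the ball of radius $2$ with curvature radius at most $R$, over $L$-admissible nominal controllers, and over distinct initial states with clearance in $[1,2]$. For large $R$, it lies between $e^{c\sqrt R}$ and $e^{C\sqrt R}$.*

*Proof.* The upper bound is Theorem 5.1. For the lower bound, intersect the $2l$ balls of radius $R$ centered at $\pm(R-1)e_i$. For large $R$, this shape is strongly convex in the sense of [1]. It lies between $(1-1/R)[-1,1]^l$ and $[-1,1]^l$. Apply Theorem 6.2 with $\varepsilon=2/R$, together with Remark 3.1 if $l=3$. ∎

## 7. Conclusion

For a velocity-controlled rigid robot and one obstacle, uniqueness in space survives a squared-logarithmic weakening of strong convexity, but no higher power of the logarithm. Against a wall in the plane, it survives down to Hölder exponent $1/2$. Within the strongly convex class, the worst-case amplification of small initial errors is exponential in $\sqrt R$.

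These results limit well-posedness and do not affect the safety theorem of [1]. Our positive results do not cover underactuated robots, active input bounds or several simultaneous collision pairs. We also leave open the three-dimensional superellipsoids with $2<\rho\le3$.

## Appendix A. Proof of Lemma 4.1

Extend $d=\operatorname{dist}(p+QK,O)$ to arbitrary matrices $Q$. The extension is $C$-Lipschitz. Choose $r=r(D,d_0)>0$ so that, within distance $4r$ of the poses with clearance at least $d_0$, we have $d\ge d_0/2$ and all singular values of $Q$ are at least $1/2$.

Let $x$ be within $2r$ of such a pose. Let $z\in K$ and $o\in O$ realize the distance, and let $m$ be the unit vector from $o$ to $p+Qz$. Optimality and convexity give
$$m\cdot(p'-o)-\sigma_K(-Q'^\top m)\le d(x')\le|p'+Q'z-o|,$$
with equality at $x'=x$.

For $|x'-x|\le2r$, the right side has bounded Hessian. The gradient of the left side has modulus $C\omega$, because the Euclidean gradient of $\sigma_K$ is $z_K$. The two sides touch at $x$, so $d$ is differentiable there, and (4.1) holds locally with the ambient gradient $\nabla d$.

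Now take poses with $\delta=|x-x'|\le r$. Put $x''=x'+\delta e$, where $e$ is any unit vector. Applying the local estimate to $(x,x')$, $(x,x'')$ and $(x',x'')$ gives
$$|(\nabla d(x)-\nabla d(x'))\cdot e|\le C\omega(\delta).$$

The projection onto the tangent space of $SE(l)$ is Lipschitz in $x$, and the normal component of $x'-x$ is $O(\delta^2)$. Both estimates therefore pass to $g$. For $\delta>r$ they follow by enlarging $C$. Finally, the translational component of $g$ is $m$, so $|g|\ge1$. ∎

## Appendix B. Proof of Theorem 5.1

The clearances stay in a compact subinterval of $(0,\infty)$ determined by the stated parameters. Thus Lemmas 4.1 and 4.2 apply, and the pressures $q(t),\tilde q(t)$ on the two trajectories are bounded in absolute value by a constant $M$. Put
$$\Delta=d(x)-d(\tilde x),\qquad\mu=\min(q_+,\tilde q_+).$$
The upper bound in (4.1), used at both points, and (4.2) give
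$$(x-\tilde x)\cdot(\nu-\tilde\nu)\le\Delta\Bigl(\frac1{|g|}-\frac1{|\tilde g|}\Bigr)+CE^2\le C|\Delta|\,\omega(E)+CE^2.$$
By (4.3),
$$\tfrac12(E^2)'\le CE^2+|q-\tilde q|\,E+C\mu|\Delta|\,\omega(E).\tag{B.1}$$

### B.1. A comparison function

Define the clock
$$S(t)=q(t)+\tilde q(t)+(2C_0+1)t+2M.$$
By Lemma 4.2, $S$ is continuous and increasing, with $dS\ge dt$ and $\mu\le S\le C$. For $r\le t$,
$$-C\bigl(S(t)-S(r)\bigr)\le q(t)-q(r)\le S(t)-S(r),\tag{B.2}$$
and likewise for $\tilde q$.

Take any $\eta>\omega(E(0))$ and a constant $A>1$ to be chosen. Let $Y$ solve
$$Y'=A\psi(Y),\qquad Y(0)=A\eta .$$
It exists globally because $\psi$ grows at most linearly. Write $Y_t=Y(S(t))$. Then
$$\int_0^t\psi(Y_r)\,dr\le\int_0^t\psi(Y_r)\,dS(r)\le Y_t/A.\tag{B.3}$$

We claim that $E(t)<Y_t$ on $[0,T]$. This holds at $t=0$. Suppose $t_1$ is the first time of equality. In what follows $t\le t_1$, and the constants $C$ do not depend on $A$ or $\eta$.

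### B.2. The difference of the pressures

Put $\ell(r)=\psi(Y_r)$, which is positive, continuous and nondecreasing. Define $r(t)=0$ for $t\le\ell(0)$. For larger $t$, let $r(t)$ be the unique solution of $r+\ell(r)=t$. We have
$$|q(t)-\tilde q(t)|\le C\eta+C\bigl(S(t)-S(r(t))\bigr).$$
For $t\le\ell(0)$, this follows from (B.2) and the bound $|q(0)-\tilde q(0)|\le C\omega(E(0))$ given by (4.2). For larger $t$, apply part 2 of Lemma 4.2 on $[r(t),t]$ with the trajectories in either order, and then use (B.2).

If $r(t)<r<t$, then $t\in(r,r+\ell(r))$. Fubini's theorem and (B.3) now give
$$\int_0^{t_1}|q-\tilde q|\,dt\le C\eta+C\int_0^{t_1}\ell(r)\,dS(r)\le CY_{t_1}/A.\tag{B.4}$$

### B.3. Times when both filters act

Suppose $\mu=\mu(t)>0$. Let $r$ be the last earlier time at which $\mu(\cdot)$ vanishes, or $r=0$ if there is none. On $(r,t)$ we have $\dot\Delta=-\beta\Delta$, so $|\Delta(t)|\le CE(r)$.

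If $\mu(r)=0$, one of the pressures has risen by at least $\mu$ since time $r$. Then (B.2) gives $S(r)\le S(t)-\mu$. Otherwise $r=0$ and $E(r)\le Y(0)$. In both cases $E(r)\le Y(S(t)-\mu)$.

The logarithmic derivative $A\psi(Y)/Y$ of $Y$ is nonincreasing. Therefore
$$|\Delta(t)|\le CY_t\exp\Bigl(-\frac{A\mu\,\psi(Y_t)}{Y_t}\Bigr)\le\frac{CY_t^2}{\mu\,\psi(Y_t)}.$$
Since $\psi(Y)^2=Y\omega(Y)$, it follows that
$$\mu|\Delta|\,\omega(E)\le CY_t\,\psi(Y_t).\tag{B.5}$$
This also holds trivially when $\mu=0$.

### B.4. Closing the estimate

Integrate (B.1), using (B.3)–(B.5), $Y\le\psi(Y)$ and $E(0)\le Y_{t_1}/A$. The result is
$$Y_{t_1}^2=E(t_1)^2\le(C/A)\,Y_{t_1}^2.$$
Choosing $A>C$ gives a contradiction and proves the claim.

Thus $\int_{A\eta}^{E(t)}d\delta/\psi(\delta)\le AS(t)$ whenever $E(t)>A\eta$. Letting $\eta\downarrow\omega(E(0))$ proves (5.1). Part 1 follows by taking $E(0)=0$. For $\omega(\delta)=R\delta$, we obtain $E(t)\le CRe^{C\sqrt R}E(0)$, which gives part 2 after enlarging $C$. ∎

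## Appendix C. Proof of Theorem 5.2

Constants in this appendix may depend on $\omega$. On the sphere we use the coordinates
$$n=\bigl(\sqrt{1-\xi^2}\cos\theta,\ \sqrt{1-\xi^2}\sin\theta,\ \xi\bigr).$$

### C.1. Scales

Let $\delta_k=2^{-k}$ and $\tau(\delta)=\delta/\psi(\delta)$. The function $\tau$ is nondecreasing and at most $1$. The hypothesis says that $\int_0^1\tau(\delta)\,d\delta/\delta<\infty$, so $\sum_k\tau(\delta_k)<\infty$. Define
$$\tau_k=\max_{0\le j\le k}2^{(j-k)/4}\tau(\delta_j),\qquad R_k=\tau_k^{-2},\qquad\ell_k=\delta_k/\tau_k.$$
Both $\sum\tau_k$ and $\sum\ell_k$ converge, and $1\le R_k\le R_{k+1}\le\sqrt2R_k$. Also $R_k\delta_k\le\omega(\delta_k)$, so concavity of $\omega$ gives
$$R_k\min(\delta,\delta_k)\le\omega(\delta)\qquad(\delta\ge0).\tag{C.1}$$

### C.2. The body

Let $G\in C^1[-1,1]$ vanish on $[-1,0]$ and satisfy $G''=R_k$ on $(\delta_k,2\delta_k)$ for $k\ge1$. For $\xi\in[\delta_k,2\delta_k]$,
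$$G'(\xi)\le\sum_{j\ge k}R_j\delta_j\le4R_k\delta_k\le4\omega(\xi).$$
Since $G'$ is concave on $[0,1]$, it has modulus $4\omega$.

Fix smooth functions $\chi$ and $\kappa$, compactly supported in $(0,1)$ and $(\frac12,4)$ respectively. Require $\chi'=1$ on $[\frac13,\frac23]$ and $\kappa=1$ on $[1,2]$. A *bump of level $k$* is a function
$$B(\theta,\xi)=\ell_k^2\,\chi\Bigl(\frac{\theta-\theta_B}{\ell_k}\Bigr)\kappa\Bigl(\frac{\xi}{\delta_k}\Bigr).$$
It satisfies
$$|B_\theta|+|B_\xi|\le CR_k\delta_k,\quad|B_{\theta\theta}|\le C,\quad|B_{\theta\xi}|\le C\sqrt{R_k},\quad|B_{\xi\xi}|\le CR_k.\tag{C.2}$$

We will choose $\epsilon>0$ small and then $k_0\ge3$ large. For each $k\ge k_0$, place
$$N_k=\lceil128\,\delta_k/(\epsilon\ell_k^2)\rceil$$
bumps of level $k$ side by side. They fill a $\theta$-interval $J_k$ of length at most $128\tau_k/\epsilon+\ell_k$. Put $J_{k+1}$ immediately to the left of $J_k$, with the intervals accumulating at $\theta=0$. For large $k_0$ they all lie in $(0,\frac12]$.

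Let $W$ be the sum of the bumps. Their supports are disjoint and lie in $0<\xi<\frac12$. By (C.1) and (C.2), $W$ is $C^1$ and its gradient has modulus $C\omega$.

On the support of a level-$k$ bump, $G''\ge R_k/\sqrt2$. Hence, for a large constant $C_2$, the coordinate Hessian of $H=C_2G(\xi)+W$ is at least $-CI$ almost everywhere. The same holds for its spherical Hessian, since the first derivatives are bounded and $W$ vanishes near the poles. None of these constants depends on $\epsilon$ or $k_0$. Define
$$\sigma=\tfrac12-\tfrac14\xi+\epsilon H.$$

For small $\epsilon$, we have $\nabla^2\sigma+\sigma I\succeq\frac14I$ almost everywhere. The one-homogeneous extension of $\sigma-\frac14$ is locally $C^{1,1}$ in each half-space $\{\pm n_3>0\}$, and is therefore convex there. It is $C^1$ away from the origin, so it is convex on $\mathbb R^3$. Thus $\sigma$ is the support function of a convex body $K$ containing a ball of radius $\frac14$.

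Differentiability of $\sigma$ makes $K$ strictly convex. Its witness map is
$$z_K(n)=\tfrac12n-\tfrac14e_3+\epsilon(Hn+\nabla H).$$
This map has modulus $\delta/2+C\epsilon\,\omega(\delta)\le\omega(\delta)$ for small $\epsilon$. Decreasing $\epsilon$ further, we also arrange that
$$-\tfrac12\le\sigma_\xi\le-\tfrac18,\qquad|\sigma_\theta|\le\tfrac12,\qquad|\nabla\sigma|\le1.$$
In particular, $0\le\frac12-\sigma\le\xi/2$ for $\xi\ge0$. Finally, increase $k_0$ so that $\beta\tau_k\le\epsilon/2$ for all $k\ge k_0$.

### C.3. Two trajectories

Under (5.2), equation (3.2) becomes
$$\dot\theta=1-\frac{\lambda\sigma_\theta}{1-\xi^2},\qquad\dot\xi=-\lambda(1-\xi^2)\sigma_\xi,\qquad\lambda=\frac{\bigl(\sigma_\theta-\beta(\frac12-\sigma)\bigr)_+}{1+|\nabla\sigma|^2}.$$
Start with $y=1$. One trajectory has $\theta=t$ and $\xi=0$.

For $\xi\ge0$, the multiplier $\lambda$ vanishes outside the bumps. A trajectory starting in $0<\xi\le\frac12$ therefore stays there, and satisfies $\dot\xi\ge0$ and $\frac12\le\dot\theta\le1$.

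Consider the middle third of a level-$k$ bump, with $\xi\in[\delta_k,2\delta_k]$. There
$$\sigma_\theta=\epsilon\ell_k,\qquad\beta\bigl(\tfrac12-\sigma\bigr)\le\beta\tau_k\ell_k\le\epsilon\ell_k/2.$$
Thus $\lambda\ge\epsilon\ell_k/4$ and $\dot\xi\ge3\epsilon\ell_k/128$. Crossing this middle third takes time at least $\ell_k/3$, so it increases $\xi$ by at least $\epsilon\ell_k^2/128$.

By the choice of $N_k$, a trajectory entering $J_k$ with $\xi\ge\delta_k$ leaves it with $\xi\ge2\delta_k=\delta_{k-1}$. By induction, for every $j\ge k_0$, any trajectory from $(\theta,\xi)=(0,\delta_j)$ has $\xi(1)\ge2\delta_{k_0}$. Choose the corresponding initial poses to converge, and let $j\to\infty$. The limit is a trajectory from $(0,0)$ with $\xi(1)\ge2\delta_{k_0}$. ∎

## Appendix D. Proof of Theorem 5.4

It suffices to show that two trajectories with the same initial state agree on some interval $[0,T]$, with $T\le1$. Put $M=2(1+D^2)$ and
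$$N=|p_1-\tilde p_1|+|y-\tilde y|+M|\theta-\tilde\theta|.$$
Write $s=s(\theta)$ and $\tilde s=s(\tilde\theta)$. Take $T$ so small that $|s-\tilde s|\le1/(2M+2)$ on $[0,T]$.

### D.1. A differential inequality

Fix $(b,w)$. Where $\Lambda>0$, differentiation in $r$ gives
$$\Lambda'=\frac{F-r\Lambda}{1+r^2},\qquad F'=-\frac{\Lambda+rF}{1+r^2}.$$
Both derivatives vanish almost everywhere on $\{\Lambda=0\}$. For almost every $r\in[-D,D]$, therefore,
$$|\Lambda'|,\ |F'|\le\Lambda+|F|,\qquad F'\le-\frac{\Lambda}{1+D^2}+|F|.\tag{D.1}$$
We claim that, for almost every $t$,
$$\dot N\le CN+C|\dot\theta|\,|s-\tilde s|.\tag{D.2}$$

Use the values of $(b,w)$ from the first trajectory in both copies of (3.3). This introduces an error of at most $CN$. If $(s-\tilde s)(\theta-\tilde\theta)\le0$, monotonicity of $s(\theta)+D\theta$ gives $|s-\tilde s|\le D|\theta-\tilde\theta|$, and (D.2) follows.

Otherwise, let $I$ and $J$ be the integrals of $\Lambda$ and $|F|$ over the interval between $s$ and $\tilde s$. By (D.1),
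$$\dot N\le CN-I+(M+1)J,\qquad J\le|s-\tilde s|\bigl(|F(s)|+I+J\bigr).$$
Since $F(s)=\dot\theta$ and $|s-\tilde s|\le1/(2M+2)$, the second inequality yields
$$(M+1)J\le I+2(M+1)|\dot\theta|\,|s-\tilde s|.$$
This proves (D.2).

### D.2. Rocking takes time

Call each component $(t_j,t_j')$ of $\{t\in(0,T):\dot\theta\ne0\}$ a *run*, and let $A_j$ be the angle swept during it. If $t_j>0$, then $\dot\theta(t_j)=0$.

Freeze $(b,w)$ at time $t_j$, and put $r_0=s(\theta(t_j))$. We have $F(r_0)=0$, and $F'\le|F|$ by (D.1). Gronwall's inequality then gives $F\le0$ on $[r_0,D]$ and $F\ge0$ on $[-D,r_0]$.

During an increasing run, $s(\theta(t))\ge r_0-C(t-t_j)$, and $(b,w)$ changes by at most $C(t-t_j)$. Since $F$ is locally Lipschitz in $(r,b,w)$, we obtain $0<\dot\theta\le C(t-t_j)$. Decreasing runs are symmetric.

Hence $A_j\le C(t_j'-t_j)^2$, except possibly for one run starting at time zero, which sweeps at most $CT$. It follows that
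$$\sum_j\sqrt{A_j}\le C\sqrt T.\tag{D.3}$$

### D.3. Summing over the runs

Let $N_*=\max_{[0,T]}N$ and $\hat s(\theta)=s(\theta)+D\theta$. The function $\hat s$ is nondecreasing and locally $\frac12$-Hölder, and
$$|s-\tilde s|\le\hat s(\theta+N_*)-\hat s(\theta-N_*)+DN_*.$$
If a run sweeps the interval $[\theta_j,\theta_j+A_j]$, then
$$\int_{\theta_j}^{\theta_j+A_j}\bigl[\hat s(\theta+N_*)-\hat s(\theta-N_*)\bigr]d\theta=\int_{-N_*}^{N_*}\bigl[\hat s(\theta_j+A_j+r)-\hat s(\theta_j+r)\bigr]dr\le CN_*\sqrt{A_j}.$$
Integrating (D.2) and using (D.3) gives $N_*\le C\sqrt T\,N_*$. For small $T$, this forces $N_*=0$. ∎
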